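\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{{\cal A}}
\newcommand{\I}{{\cal I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\title{An exact penalty iteration with logarithmic dependence\\ on the regularization parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the implicit iteration of Ito and Takeuchi for a regularized exact penalty functional. Their convergence theorem assumes that the sets of inactive constraints are eventually nested, and it gives no rate. We show that without this assumption the iteration can cycle, and that a Wolfe line search makes the assumption unnecessary. For strongly convex problems the convergence is then linear, at a rate independent of the regularization parameter $\epsilon$, after a delay of $O(\log(1/\epsilon))$ steps. This order is sharp. For convex and nonconvex problems we obtain bounds that depend on $\epsilon$ only through $\log^2(1/\epsilon)$. Strict complementarity is not required.
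\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x)\quad\mbox{subject to}\quad Gx-g\le 0,
\end{equation}
with $F$ smooth and $G\in\R^{m\times n}$. A KKT pair $(\bar x,\bar\mu)$ is a solution of
\[
F'(\bar x)+G^t\bar\mu=0,\qquad \bar\mu\ge0,\qquad G\bar x\le g,\qquad (\bar\mu,G\bar x-g)=0 .
\]
If $F$ is convex and $\beta>\|\bar\mu\|_\infty$, the solutions of \eqref{prob} are the minimizers of the exact penalty functional $J(x)=F(x)+\beta\sum_j\max(0,(Gx-g)_j)$. Ito and Takeuchi \cite{IT} replace $J$ by
\[
J_\epsilon(x)=F(x)+\beta\sum_j\phi_\epsilon((Gx-g)_j),\qquad
\phi_\epsilon(\xi)=\begin{cases}\epsilon/2,&\xi\le0,\\ \xi^2/(2\epsilon)+\epsilon/2,&0\le \xi\le\epsilon,\\ \xi,&\xi\ge\epsilon,\end{cases}
\]
and minimize $J_\epsilon$ by the iteration $x^{k+1}=x^k+d^k$, where
\begin{equation}\label{dir}
(\alpha P+\beta\,G^t\chi_\epsilon(x^k)G)\,d^k=-J_\epsilon'(x^k).
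\end{equation}
Here $\alpha>0$ and $P$ is symmetric positive definite. The diagonal matrix $\chi_\epsilon(x^k)$ has the entries $1/\max(\epsilon,(Gx^k-g)_j)$ on the active set $\A^k=\{j:(Gx^k-g)_j\ge0\}$ and vanishes on its complement $\I^k$. Their main result \cite[Theorem 2]{IT} gives descent and global convergence under two hypotheses: for some $\omega>0$ and all $x,d$,
\begin{equation}\label{R}
F(x+d)-F(x)-(F'(x),d)\le\alpha(Pd,d)-\omega\|d\|^2,
\end{equation}
and the sets $\I^k$ are nested from some index on. The second hypothesis says, in effect, that the active set stops changing, which cannot be checked in advance. The theorem also leaves open how many steps are needed. This matters because $\epsilon$ must be as small as the desired accuracy, while the Lipschitz constant of $J_\epsilon'$ grows like $1/\epsilon$.

Two lines of work are close to \eqref{dir}. The first is iteratively reweighted least squares. Beck \cite{Beck} proved a nonasymptotic error bound of order $1/(\epsilon k)$ for smoothed sums of norms. For exact penalty problems with convex quadratic $F$, Burke, Curtis, Wang and Wang \cite{BCWW} reach accuracy $\delta$ in $O(\delta^{-2})$ steps with a scheme that also weights the inactive constraints. Neither result needs a rank condition on $G$. The bound of \cite{SV} for a damped scheme is again polynomial in $1/\delta$. Global linear rates have been proved for $\ell_1$ problems under null space type conditions \cite{KMS,PKV}.

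The second line is the semi-smooth Newton, or primal-dual active set, method. It converges globally for $M$-matrices \cite{HIK} and may cycle otherwise \cite{BG,CHR}. A rate that depends on the dual infeasibility of the iterates is given in \cite{PH}. Damped versions converge globally, and finitely for certain piecewise quadratic functionals \cite{Man,Wa}. The global rates we know of either depend on a smoothness constant of the functional \cite{ADS}, here of order $1/\epsilon$, or come from an added forward-backward step \cite{PSB}.

We keep the direction \eqref{dir} and shorten the step by Wolfe's rule \cite{Wolfe} when the unit step does not give sufficient decrease. A line search is suggested, without analysis, in \cite[Section 2.2]{IT}. Our main result, Theorem \ref{main}, assumes neither \eqref{R}, nor anything about the sets $\I^k$, nor strict complementarity. It also weakens the assumption of \cite{IT} that $G$ is onto. It bounds the number of linear solves as follows.
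\begin{center}
\begin{tabular}{lll}
$F$ & goal & number of steps\\ \hline
nonconvex & residual at most $\delta$ & $O(\delta^{-2}\log^2(1/\epsilon))$\\
convex & $J_\epsilon-\min J_\epsilon\le\delta$ & $O(\delta^{-1}\log^2(1/\epsilon))$\\
strongly convex & $J_\epsilon-\min J_\epsilon\le\delta$ & $O(\log(1/\delta)+\log(1/\epsilon))$
\end{tabular}
\end{center}
The last two lines hold for every $\beta>\|\bar\mu\|_\infty$. With $\epsilon$ proportional to $\delta$, they give accuracy $\delta$ for $J$ itself in $O(\delta^{-1}\log^2(1/\delta))$ and $O(\log(1/\delta))$ steps, respectively. To our knowledge these are the first bounds for \eqref{dir} that are polylogarithmic in $1/\epsilon$. The constants in front of the logarithms of $1/\epsilon$ grow at least exponentially with $m$ in our proof, so we do not claim polynomial complexity in the dimension, which interior point methods have for convex quadratic programs.

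Section 2 states the algorithm and proves these bounds. Section 3 carries the strongly convex result over to the semi-smooth Newton method for the quadratic penalty. Section 4 gives three examples, which show that the line search, the term $\log(1/\epsilon)$ and the strict inequality on $\beta$ cannot be dropped.

\section{Algorithm and Convergence Analysis}
Norms are Euclidean, and $\mu_-=\max(0,-\mu)$ componentwise. Throughout this section we assume:
\begin{itemize}
\item[(A1)] $F'$ is Lipschitz continuous with constant $L\ge1$.
\item[(A2)] The sublevel sets of $J$ are bounded.
\item[(A3)] For every $x$, the rows of $G$ with $(Gx-g)_j=0$ are linearly independent.
\end{itemize}
Condition (A3) holds if $G$ is onto, and also for bilateral constraints with an onto matrix and distinct bounds. For an arbitrary $G$ it holds for almost every $g$. Where stated, we add:
\begin{itemize}
\item[(A4)] $F-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$, and there is a KKT pair with $\|\bar\mu\|_\infty<(1-\kappa)\beta$ for some $\kappa\in(0,1)$.
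\end{itemize}
The substitution $x\mapsto(\alpha P)^{1/2}x$ turns $\alpha P$ into the identity. Replacing $(G,g,\epsilon,\beta)$ by $(G/a,g/a,\epsilon/a,a\beta)$ with $a>0$ changes neither $J_\epsilon$ nor \eqref{dir}. We may therefore assume
\[
\alpha P=I,\qquad \|G\|\le1,
\]
and all constants refer to these variables. We put
\[
\gamma=\beta/\epsilon,\qquad T=1+\log(1+\gamma),\qquad
\pi(\xi)=\beta\phi_\epsilon'(\xi)=\min(\beta,\gamma\max(0,\xi)).
\]
We begin with a consistency result of standard type.

\begin{lem}\label{cons}
Assume {\rm(A4)}. There is $\epsilon_0\in(0,1]$ such that for $\epsilon\le\epsilon_0$ every minimizer $x_\epsilon$ of $J_\epsilon$ satisfies
\begin{equation}\label{margin}
(Gx_\epsilon-g)_j\le(1-\kappa)\epsilon\qquad\mbox{for all }j.
\end{equation}
If $\sigma>0$, then $\|x_\epsilon-\bar x\|=O(\epsilon)$.
\end{lem}
\begin{proof}
Let $y=Gx_\epsilon-g$, $\bar y=G\bar x-g$ and $\pi_j=\pi(y_j)$. Since $F'(x_\epsilon)-F'(\bar x)=G^t(\bar\mu-\pi)$,
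\begin{equation}\label{mon}
(F'(x_\epsilon)-F'(\bar x),x_\epsilon-\bar x)+\sum_j\pi_j|\bar y_j|
=\sum_j(\bar\mu_j-\pi_j)y_j\le\epsilon\sum_j|\bar\mu_j-\pi_j|.
\end{equation}
The inequality holds because the terms with $y_j\notin(0,\epsilon)$ are nonpositive. The right side is at most $m\beta\epsilon$. By convexity and (A1), the first term on the left is at least $\|F'(x_\epsilon)-F'(\bar x)\|^2/L$. Hence, as $\epsilon\to0$, we have $G^t(\pi-\bar\mu)\to0$, and $\pi_j\to0=\bar\mu_j$ whenever $\bar y_j<0$. By (A3), $\pi\to\bar\mu$, which gives \eqref{margin}.

If $\sigma>0$, then $x_\epsilon\to\bar x$, so for small $\epsilon$ we have $\pi_j=0$ whenever $\bar y_j<0$. Now (A3) gives $\|\pi-\bar\mu\|=O(\|x_\epsilon-\bar x\|)$, and the last claim follows from \eqref{mon}.
\end{proof}

\subsection{Successive iteration with a Wolfe line search}
To a point $x$ we attach $y=Gx-g$, the sets $\A=\{j:y_j\ge0\}$ and $\I=\{j:y_j<0\}$, the direction $d$ given by \eqref{dir}, the vector $v=Gd$, and the numbers
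\[
w_j=\max(\epsilon,y_j),\qquad h_j=\begin{cases}\beta/w_j,&j\in\A,\\0,&j\in\I,\end{cases}\qquad
\pi_j=\pi(y_j)=h_jy_j,\qquad \mu_j=h_j(y_j+v_j).
\]
The vector $\mu$ is the multiplier predicted by the unit step. Indeed, \eqref{dir} gives
\begin{equation}\label{eq}
d+F'(x)+G^t\mu=0,\qquad \mu_j=0\quad(j\in\I).
\end{equation}
We define $\lambda\ge0$ by
\[
\lambda^2=-(J_\epsilon'(x),d)=\|d\|^2+\sum_jh_jv_j^2,
\]
so that $\|v\|\le\|d\|\le\lambda$. An index $k$ denotes the value at $x^k$.

\medskip
\noindent{\bf Algorithm LS.}\\[4pt]
Step 0. Choose $x^0$ and constants $0<c_1<\frac12$, $c_1<c_2<1$.\\[4pt]
Step 1. Solve \eqref{dir} for $d^k$.\\[4pt]
Step 2. Take $t_k=1$ if this value satisfies
\begin{equation}\label{W1}
J_\epsilon(x^k+t_kd^k)\le J_\epsilon(x^k)-c_1t_k\lambda_k^2 .
\end{equation}
Otherwise take any $t_k\in(0,1)$ that satisfies \eqref{W1} and
\begin{equation}\label{W2}
(J_\epsilon'(x^k+t_kd^k),d^k)\ge-c_2\lambda_k^2 .
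\end{equation}
Step 3. Set $x^{k+1}=x^k+t_kd^k$ and go to Step 1.

\begin{rem}
Step 2 needs no further linear solve. Bisect $[a,b]=[0,1]$, replacing $b$ by the midpoint if \eqref{W1} fails there, and $a$ if only \eqref{W2} fails. The function $\varphi(t)=J_\epsilon(x^k+td^k)-J_\epsilon(x^k)+c_1t\lambda_k^2$ always satisfies $\varphi(a)\le0<\varphi(b)$ and $\varphi'(a)<-(c_2-c_1)\lambda_k^2$. Since $\varphi'$ has Lipschitz constant $(L+\gamma)\lambda_k^2$, this forces $b-a>(c_2-c_1)/(L+\gamma)$. So an admissible step is found after $O(T)$ evaluations.
\end{rem}

We record two properties of $\pi$. First,
\begin{equation}\label{sec}
|\pi(\xi)-\pi_j|\le h_j|\xi-y_j|\qquad(j\in\A,\ \xi\in\R).
\end{equation}
For $y_j\le\epsilon$ this holds because $h_j=\gamma$. For $y_j>\epsilon$ it follows from $\min(\beta,h_j\xi)\le\pi(\xi)\le\beta=h_jy_j$. Second, since $0\le h_j^k\le\gamma$,
\begin{equation}\label{mem1}
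\pi_j^{k+1}\ge\min(\beta,h_j^ky_j^{k+1})=\min\big(\beta,(1-t_k)\pi_j^k+t_k\mu_j^k\big).
\end{equation}

\begin{rem}
The sequences covered by \cite[Theorem 2]{IT} are eventually runs of Algorithm LS. Nested sets $\I^k$ are eventually constant. If \eqref{R} holds and the unit step activates no new constraint, integration of \eqref{sec} gives
\[
J_\epsilon(x+d)-J_\epsilon(x)\le-\omega\|d\|^2-\tfrac12\sum_jh_jv_j^2 .
\]
Thus the unit step is accepted whenever $c_1\le\omega$.
\end{rem}

Let $0<\epsilon\le1$. Since $J\le J_\epsilon\le J+m\beta\epsilon/2$, the iterates and the minimizers of $J_\epsilon$ lie in the compact set $\Omega=\{x:J(x)\le J(x^0)+m\beta/2\}$. The next lemma shows that $\mu$, unlike $\pi$, is stable uniformly in $\epsilon$.

\begin{lem}\label{stab}
There is $K\ge L$, independent of $\epsilon$, such that for $x,\tilde x\in\Omega$
\begin{equation}\label{K}
\|\mu\|\le K\beta,\qquad \|\mu-\tilde\mu\|\le K(\lambda+\tilde\lambda+\|x-\tilde x\|).
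\end{equation}
If $G$ is onto, with smallest singular value $\varsigma$, one can take $K=\varsigma^{-1}\max(L,\sqrt m+2\beta^{-1}\max_\Omega\|F'\|)$.
\end{lem}
\begin{proof}
We have $\|d\|\le\|J_\epsilon'(x)\|\le\|F'(x)\|+\beta\sqrt m$. For $G$ onto, both bounds now follow from \eqref{eq}.

In general, (A3) and compactness give $\varrho>0$ such that for each $x\in\Omega$ the rows indexed by $Z=\{j:|y_j|\le2\varrho\}$ are independent. If $|y_j|\ge\varrho$, then $h_j\le\beta/\varrho$ and $|\pi(\xi)-\pi_j|\le(\beta/\varrho)|\xi-y_j|$ for all $\xi$. The latter follows from \eqref{sec} if $y_j\ge\varrho$ and is immediate if $y_j\le-\varrho$. So $\mu_j=\pi_j+h_jv_j$ is uniformly bounded for $j\notin Z$, and \eqref{eq} bounds the components in $Z$.

This proves the first inequality, and with it the second when $\|x-\tilde x\|\ge\varrho$. Otherwise, for $j\notin Z$ we have $|y_j|,|\tilde y_j|\ge\varrho$, and so
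\[
|\mu_j-\tilde\mu_j|\le(\beta/\varrho)(\lambda+\tilde\lambda+\|x-\tilde x\|).
\]
The components in $Z$ are estimated by subtracting the equations \eqref{eq} at $x$ and $\tilde x$.
\end{proof}

\subsection{Lower bounds for the step lengths}
For $k\le l$ we write
\[
\tau(k,l)=\sum_{p=k}^{l-1}t_p,\qquad \ell(k,l)=\sum_{p=k}^{l-1}t_p\lambda_p,\qquad D(k,l)=\sum_{p=k}^{l-1}t_p\lambda_p^2 .
\]
The Cauchy--Schwarz inequality and \eqref{W1} give
\begin{equation}\label{basic}
\|x^l-x^k\|\le\ell(k,l)\le\sqrt{\tau(k,l)D(k,l)},\qquad c_1D(k,l)\le J_\epsilon(x^k)-J_\epsilon(x^l).
\end{equation}
By \eqref{mem1}, $\pi_j^{p+1}\ge(1-t_p)\pi_j^p-t_p(\mu_j^p)_-$, and hence
\begin{equation}\label{mem}
\pi_j^l\ge(1-\tau(k,l))\,\pi_j^k-\sum_{p=k}^{l-1}t_p(\mu_j^p)_- .
\end{equation}
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $m,L,K,c_1,c_2$ and may change from line to line. We set
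\[
\tau_0=\frac{1-c_2}{8K\sqrt m}.
\]
A single $t_k$ may be of order $\epsilon$. However, a short step activates a constraint, and by \eqref{mem} that constraint cannot be released at once. This plays the role of the anti-zigzagging rules of active set methods \cite{Zou}.

\begin{lem}\label{block}
If $t_k<\tau_0$, there is $i(k)\in\I^k$ with the following property. Whenever $l>k$, $\tau(k,l)<\tau_0$ and $i(k)\in\I^l$, we have $\ell(k,l)\ge\tau_0\lambda_k$.
\end{lem}
\begin{proof}
Since $t_k<1$, we have $\lambda_k>0$, and \eqref{W2} holds. By (A1) and \eqref{sec},
\[
(1-c_2)\lambda_k^2\le(J_\epsilon'(x^{k+1})-J_\epsilon'(x^k),d^k)\le Lt_k\lambda_k^2+\sum_{i\in\I^k}\pi_i^{k+1}v_i^k .
\]
Here $Lt_k\le(1-c_2)/2$ and $\sum_i|v_i^k|\le\sqrt m\,\lambda_k$. So some $i=i(k)\in\I^k$ has $\pi_i^{k+1}\ge4K\tau_0\lambda_k$.

Let $l$ be as in the statement and put $\ell=\ell(k,l)$. Since $\mu_i^k=0$, \eqref{K} gives $|\mu_i^p|\le K(\lambda_k+\lambda_p+\ell)$ for $k<p<l$. Applying \eqref{mem} from $k+1$ to $l$, we obtain
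\[
0=\pi_i^l\ge3K\tau_0\lambda_k-K(\tau_0\lambda_k+2\ell)=2K(\tau_0\lambda_k-\ell).\qedhere
\]
\end{proof}

This already gives a descent inequality whose constant does not involve $\epsilon$.

\begin{theorem}\label{desc}
For every $k$,
\[
J_\epsilon(x^{k+m+1})+c_1\tau_0\min_{k\le p\le k+m}\lambda_p^2\le J_\epsilon(x^k).
\]
Moreover $\sum_k\|x^{k+1}-x^k\|^2<\infty$ and $J_\epsilon'(x^k)\to0$.
\end{theorem}
\begin{proof}
Let $\underline\lambda=\min_{k\le p\le k+m}\lambda_p$. By \eqref{basic} it suffices to show $D(k,k+m+1)\ge\tau_0\underline\lambda^2$. This is clear if $\tau(k,k+m+1)\ge\tau_0$. Otherwise the indices $i(k),\dots,i(k+m)$ are all defined, and $i(p)=i(q)\in\I^q$ for some $p<q$. By Lemma \ref{block}, $D(p,q)\ge\underline\lambda\,\ell(p,q)\ge\tau_0\underline\lambda^2$.

The rest is the classical argument of \cite{Wolfe}. We have $\sum_kt_k\lambda_k^2<\infty$, and \eqref{W2} gives $t_k\ge(1-c_2)/(L+\gamma)$. Finally $\|J_\epsilon'(x^k)\|^2\le(1+\gamma)\lambda_k^2$.
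\end{proof}

Theorem \ref{desc} does not yet give a rate. Far from the solution, $\lambda_k$ can be of order $\sqrt\epsilon$ if a constraint with $\mu_j^k<0$ is held active. To show that such a constraint is released, we need steps whose length $t_k$ is bounded below. We first compare $\lambda$ at nearby iterates.

\begin{lem}\label{cont}
If $k\le l\le k+2^m$ and $\tau(k,l)\le2$, then
\[
\lambda_l^2\le\sum_{j\in\I^l}\mu_j^kv_j^l+C\big(\lambda_k+\sqrt{D(k,l)}\big)\lambda_l .
\]
\end{lem}
\begin{proof}
Put $b_j^p=|\mu_j^k-\pi_j^p|\sqrt{w_j^p/\beta}$. Then $b_j^k=\sqrt{h_j^k}\,|v_j^k|\le\lambda_k$. We claim that
\begin{equation}\label{b}
b_j^{p+1}\le(1+Kt_p)\big(b_j^p+C\sqrt{t_p}\,\lambda_p\big).
\end{equation}
Let $j\in\A^p$. By \eqref{sec}, $|\pi_j^{p+1}-\pi_j^p|\sqrt{w_j^p/\beta}\le t_p\lambda_p$. Also $|v_j^p|=w_j^p|\mu_j^p-\pi_j^p|/\beta\le2Kw_j^p$, so $w_j^{p+1}\le(1+2Kt_p)w_j^p$. These two facts give \eqref{b}.

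Let $j\in\I^p$ and $\xi=y_j^{p+1}$. If $\xi\le0$, then $b_j^{p+1}=b_j^p$. Let $\xi>0$. We bound $F$ below by (A1), and the penalty terms other than the $j$th by their tangents at $x^p$. Since $\pi_j^p=0$, this gives
\[
0\ge J_\epsilon(x^{p+1})-J_\epsilon(x^p)\ge-t_p\lambda_p^2-\tfrac L2t_p^2\lambda_p^2+\beta(\phi_\epsilon(\xi)-\phi_\epsilon(0)).
\]
The last term is at least $\xi\pi(\xi)/2$, because $\pi$ is concave on $[0,\infty)$. Hence $\xi\pi(\xi)\le3Lt_p\lambda_p^2$. If $\xi\le\epsilon$, then $w_j$ is unchanged and $b_j^{p+1}\le b_j^p+\sqrt{\xi\pi(\xi)}$. If $\xi>\epsilon$, then $b_j^{p+1}\le2K\sqrt{\beta\xi}=2K\sqrt{\xi\pi(\xi)}$. This proves \eqref{b}.

Iterating \eqref{b} gives $b_j^l\le e^{2K}\big(\lambda_k+C2^{m/2}\sqrt{D(k,l)}\big)$. By \eqref{eq},
\[
-J_\epsilon'(x^l)=d^k+F'(x^k)-F'(x^l)+G^t(\mu^k-\pi^l).
\]
Taking the inner product with $d^l$ and using \eqref{basic}, we find
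\[
\lambda_l^2\le\big(\lambda_k+L\sqrt{2D(k,l)}\big)\lambda_l+\sum_{j\in\I^l}\mu_j^kv_j^l+\sum_{j\in\A^l}b_j^l\sqrt{h_j^l}\,|v_j^l| .
\]
Since $\sqrt{h_j^l}\,|v_j^l|\le\lambda_l$, the lemma follows.
\end{proof}

\begin{lem}\label{time}
There is $\tau_1\in(0,\tau_0]$, depending only on $m,L,K,c_1,c_2$, such that $\tau(k,k+2^m)\ge\tau_1$ for all $k$.
\end{lem}
\begin{proof}
Let $S(k,l)=\bigcup_{k\le p<l}\I^p$. We prove by induction on $l-k\le2^m$ that
\[
\tau(k,l)<\tau_1\quad\Longrightarrow\quad l-k\le2^{|S(k,l)|}-1 .
\]
The case $l-k=2^m$ gives the lemma, and the case $l=k$ is trivial.

Let $l>k$, $\tau(k,l)<\tau_1$, $S=S(k,l)$ and $\Lambda=\max_{k\le p<l}\lambda_p>0$. Let $q\ge k$ be the first index with $S(k,q+1)=S$, and let $p_*$ maximize $\lambda_p$ over $k\le p\le q$. For each $j\in S$ there is $p\in[k,q]$ with $\mu_j^p=0$, so $|\mu_j^k|\le K(2\lambda_{p_*}+\tau_1\Lambda)$ by \eqref{K}. Apply Lemma \ref{cont} from $k$ to an index at which $\Lambda$ is attained. This yields
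\[
\Lambda\le C_0(\lambda_{p_*}+\sqrt{\tau_1}\,\Lambda),
\]
with $C_0\ge1$ independent of $\tau_1$.

We choose $\tau_1=\tau_0/(4C_0^2)$. Then $\Lambda\le2C_0\lambda_{p_*}$, and so $\ell(p_*,l)<\tau_1\Lambda\le\tau_0\lambda_{p_*}$. By Lemma \ref{block}, the index $i(p_*)\in S$ does not belong to $S(p_*+1,l)$. By the choice of $q$, the set $S(k,p_*)$ is also a proper subset of $S$. The induction hypothesis gives $l-k\le2(2^{|S|-1}-1)+1=2^{|S|}-1$.
\end{proof}

We call step $k$ \emph{long} if $t_k\ge\tau_2:=2^{-m}\tau_1$. By Lemma \ref{time}, any $2^m$ consecutive steps include a long one. If $q<l$ are successive long steps, then $l-q\le2^m$ and $\tau(q+1,l)\le\tau_1\le\frac12$.

\subsection{Rates of convergence}
The next lemma shows that a negative component of $\mu^k$ forces progress within $O(T)$ steps. Part 2 of its proof adapts a familiar argument, used for instance in the nonnegative least squares method of \cite{LH}: a constraint dropped because of its multiplier is not immediately picked up again.

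\begin{lem}\label{esc}
Let $N=2^m(2+\lceil T/\tau_2\rceil)$. For every $k$,
\begin{equation}\label{escape}
\lambda_k+\sqrt{D(k,k+N)}+\max_{k\le p\le k+N}\|x^p-x^k\|\ge c\,\|\mu^k_-\| .
\end{equation}
\end{lem}
\begin{proof}
We may assume $a=\|\mu^k_-\|_\infty>0$. Let $\eta\in(0,1)$ be small in terms of $m,L,K,c_1,c_2$. The constants $C$ in this proof do not depend on $\eta$. One of the $m$ numbers $|\mu_j^k|$ equals $a$, so one of the intervals $(\eta^{\nu+1}a,\eta^\nu a)$, $0\le\nu<m$, contains none of them. For this $\nu$ put
\[
\theta=\eta^\nu a\le K\beta,\qquad B_\pm=\{j:\pm\mu_j^k\ge\theta\}.
\]
Then $B_-\ne\emptyset$, and $|\mu_j^k|\le\eta\theta$ outside $B_+\cup B_-$. Since $\eta\theta\ge\eta^ma$, it suffices to derive a contradiction from the assumption that the left side of \eqref{escape} is at most $\eta\theta$.

Under this assumption we have, for $k\le p<k+N$,
\begin{equation}\label{small}
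\sqrt{t_p}\,\lambda_p\le\eta\theta,\qquad \|\mu^p-\mu^k\|\le K(\eta\theta+\lambda_p).
\end{equation}
Let $k_1<\dots<k_M$ be the long steps in this range, so that $M\ge2+T/\tau_2$. At each of them $\lambda_p\le C\eta\theta$ and $\|\mu^p-\mu^k\|\le C\eta\theta\le\theta/2$. In particular $B_+\cup B_-\subset\A^p$ there. Fix two successive ones, $q<l$.

\smallskip
\emph{1. The set $B_+$ is active for $q\le p\le l$.} Let $j\in B_+$. By \eqref{mem1}, $\pi_j^{q+1}\ge\min(\beta,\tau_2\theta/2)\ge\tau_2\theta/(2K)$. By \eqref{small}, $t_p(\mu_j^p)_-\le2K\eta\theta$. Hence \eqref{mem} gives
\[
\pi_j^p\ge\frac{\tau_2\theta}{4K}-2^{m+1}K\eta\theta>0\qquad(q<p\le l).
\]

\emph{2. The set $B_-$ is active for $q\le p\le l$.} We apply Lemma \ref{cont} from $q$ to $p$. By part 1, and since $|\mu_j^q|\le C\eta\theta$ outside $B_+\cup B_-$,
\begin{equation}\label{neg}
\lambda_p^2\le\sum_{j\in B_-\cap\I^p}\mu_j^qv_j^p+C\eta\theta\lambda_p\qquad(q\le p\le l).
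\end{equation}
Consider $W_p=\sum_{j\in B_-}\mu_j^q\min(0,y_j^p)$. Its terms are nonnegative, and $W_p>0$ exactly when $B_-\cap\I^p\ne\emptyset$. In that case $\|\mu^p-\mu^k\|\ge\theta$, so \eqref{small} gives $\lambda_p\ge\theta/(2K)$. For small $\eta$ the sum in \eqref{neg} is then positive, and therefore
\[
W_{p+1}\ge\sum_{j\in B_-\cap\I^p}\mu_j^qy_j^{p+1}=W_p+t_p\sum_{j\in B_-\cap\I^p}\mu_j^qv_j^p>0 .
\]
But $W_l=0$, because $l$ is long. Thus $W_p=0$ for $q\le p\le l$.

\smallskip
\emph{3. The set $B_-$ cannot stay active until $k_M$.} By part 2, the sum in \eqref{neg} is empty. So for all $k_1\le p\le k_M$ we have $\lambda_p\le C\eta\theta\le\theta$, and \eqref{small} gives $\mu_j^p\le-\theta/2$ for $j\in B_-$. Fix such a $j$. Then
\[
y_j^p\ge0,\qquad y_j^p+v_j^p=\mu_j^p/h_j^p\le-\theta/(2\gamma).
\]
The numbers $z_p=y_j^p+\theta/(2\gamma)$ therefore satisfy $z_p\le-v_j^p\le\theta$ and $z_{p+1}=z_p+t_pv_j^p\le(1-t_p)z_p$. It follows that
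\[
\theta/(2\gamma)\le z_{k_M}\le\theta e^{-(M-1)\tau_2}\le\theta e^{-T}.
\]
This contradicts $e^T>2\gamma$.
\end{proof}

In the convex case we need two more estimates. Fix a minimizer $x_\epsilon$, and let $u$ and $s$ be the positive and negative parts of $Gx_\epsilon-g=u-s$. For a point $x$ put
\[
\Delta=J_\epsilon(x)-\min J_\epsilon,\qquad e=x-x_\epsilon,\qquad E^2=\sum_jh_j(y_j-u_j)^2,
\]
and let $s_\A$ be the restriction of $s$ to the active set of $x$.

\begin{lem}\label{gap}
Assume {\rm(A4)} and $\epsilon\le\epsilon_0$. Then $\|s_\A\|\le\|e\|$, and
\[
\sigma\|e\|^2+\kappa E^2\le2\Delta,\qquad \Delta\le\lambda\sqrt{\|e\|^2+E^2}+\|\mu_-\|\,\|s_\A\| .
\]
\end{lem}
\begin{proof}
If $j\in\A$ and $s_j>0$, then $(Ge)_j=y_j+s_j\ge s_j$. This gives the first claim. Since $J_\epsilon'(x_\epsilon)=0$,
\[
\Delta\ge\frac\sigma2\|e\|^2+\sum_j\int_{u_j-s_j}^{y_j}\big(\pi(\xi)-\pi(u_j-s_j)\big)\,d\xi .
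\]
Each integral is nonnegative, and for $j\in\A$ it equals $\int_{u_j}^{y_j}(\pi(\xi)-\pi(u_j))\,d\xi$. For such $j$, and $\xi$ between $u_j$ and $y_j$, we have
\[
|\pi(\xi)-\pi(u_j)|\ge\kappa h_j|\xi-u_j|.
\]
Indeed, by \eqref{margin} the left side equals $\gamma|\xi-u_j|$ if $\xi\le\epsilon$, and it is at least $\kappa\beta=\kappa h_jy_j$ if $\xi>\epsilon$. Integration gives the second claim.

Finally $\phi_\epsilon(u_j-s_j)=\phi_\epsilon(u_j)$, so convexity and \eqref{eq} yield
\[
\Delta\le(F'(x),e)+\sum_j\pi_j(y_j-u_j)=-(d,e)-\sum_jh_jv_j(y_j-u_j)-(\mu,s).
\]
The third claim follows from the Cauchy--Schwarz inequality.
\end{proof}

When $\sigma>0$, we let $C$ and $c$ depend on $\sigma$ and $\kappa$ as well. The following bound improves on \eqref{basic} in that it does not grow with $l-k$.

\begin{lem}\label{conf}
Assume {\rm(A4)} with $\sigma>0$, and $\epsilon\le\epsilon_0$. Then $\|x^l-x^k\|^4\le C\Delta_kD(k,l)$ for all $k\le l$.
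\end{lem}
\begin{proof}
Put $D=D(k,l)$ and $\zeta=(\Delta_kD)^{1/4}$. We may assume $D>0$. By \eqref{basic}, $\sqrt D\le C\zeta$. At a long step $p\in[k,l)$ we have $\lambda_p\le C\sqrt D$, so Lemma \ref{gap} gives
\[
|\mu_j^p-\pi_j^p|\,|y_j^p-u_j|=h_j^p|v_j^p|\,|y_j^p-u_j|\le\lambda_pE_p\le C\zeta^2 .
\]
Let $V_p=\{j:|\mu_j^p-\pi_j^p|>\zeta\}$. Then $|y_j^p-u_j|\le C\zeta$ for $j\in V_p$.

Suppose that two long steps $p,q\in[k,l)$ have $V_p=V_q$, and let $z=x^p-x^q$. By \eqref{eq},
\[
\sigma\|z\|^2\le(F'(x^p)-F'(x^q),z)=(d^q-d^p,z)+\sum_j(\mu_j^q-\mu_j^p)(y_j^p-y_j^q).
\]
The first term on the right is at most $C\zeta\|z\|$. A term with $j\notin V_p$ is at most $2\zeta\|z\|$, since $\pi$ is nondecreasing. A term with $j\in V_p$ is at most $C\zeta(\zeta+\|z\|)$, by \eqref{K}. Hence $\|z\|\le C\zeta$.

Now pass from $k$ to $l$ as follows. Follow the iteration up to the first long step $p$. Jump to the last long step $q<l$ with $V_q=V_p$. Follow the iteration to the next long step, or to $l$, and repeat. No set $V_p$ is used twice. So there are at most $2^m$ jumps, and at most $2^m+1$ stretches of at most $2^m$ steps each. Every jump has length at most $C\zeta$, and every step has length at most $\sqrt D$. Thus $\|x^l-x^k\|\le C\zeta$.
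\end{proof}

We measure stationarity by the residual $r_k=\lambda_k+\|\mu^k_-\|$; see Remark \ref{res} below.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)} and let $\{x^k\}$ be any run of Algorithm LS. Put $\Delta_k=J_\epsilon(x^k)-\min J_\epsilon$ and $T=1+\log(1+\beta/\epsilon)$. The following hold with constants $C$ independent of $\epsilon$.
\begin{itemize}
\item[\rm(a)] If $\epsilon\le1$ and $\delta>0$, then $r_k\le\delta$ for some $k\le CT(1+T\Delta_0/\delta^2)$.
\item[\rm(b)] If {\rm(A4)} holds and $\epsilon\le\epsilon_0$, then $\Delta_k\le CT^2/k$ for all $k\ge1$.
\item[\rm(c)] If {\rm(A4)} holds with $\sigma>0$, and $\epsilon\le\epsilon_0$, then for all $k$
\[
\Delta_k\le\rho^{\,k-CT}\Delta_0,\qquad
\rho=\Big(1+\frac{c_1(1-c_2)\min(\sigma,\kappa)}{64K\sqrt m}\Big)^{-1/(m+1)} .
\]
Here $C$ depends only on $m,L,K,c_1,c_2,\sigma,\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
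(a) Let $N\le CT$ be as in Lemma \ref{esc}. If $p$ is long, then $\lambda_p^2\le D(p,p+N)/\tau_2$, and so
\begin{equation}\label{long}
r_p\le C\Big(\sqrt{D(p,p+N)}+\max_{p\le q\le p+N}\|x^q-x^p\|\Big).
\end{equation}
For each $k$ there is a long step $p\in[k,k+N)$. For this $p$, \eqref{long} and \eqref{basic} give
\begin{equation}\label{window}
r_p^2\le CT(\Delta_k-\Delta_{k+2N}).
\end{equation}
So a block of $2N$ steps in which all residuals exceed $\delta$ lowers $\Delta$ by at least $\delta^2/(CT)$. This proves (a).

(b) In this part $C$ also depends on $\kappa$, on the diameter of $\Omega$, and on the bound $\Delta_0\le J(x^0)+m\beta/2-\min J$. Lemma \ref{gap} gives $\Delta_p\le Cr_p$. By \eqref{window}, the nonincreasing sequence $a_i=\Delta_{2Ni}$ satisfies $a_{i+1}^2\le B(a_i-a_{i+1})$ with $B=CT$, and we may take $B\ge a_0$.

Suppose $a_{i+1}>0$. If $a_{i+1}\ge a_i/2$, then $1/a_{i+1}-1/a_i\ge a_{i+1}/(Ba_i)\ge1/(2B)$. Otherwise $1/a_{i+1}-1/a_i\ge1/a_i\ge1/B$. Hence $a_i\le2B/(i+2)$, and so $\Delta_k\le4BN/k$.

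(c) Let $\sigma_0=\min(\sigma,\kappa)$. By Lemma \ref{gap},
\begin{equation}\label{sc}
\Delta_p\le\lambda_p\sqrt{2\Delta_p/\sigma_0}+\|\mu^p_-\|\,\|s_{\A^p}\|,\qquad
\|s_{\A^p}\|\le\|e^p\|\le\sqrt{2\Delta_p/\sigma_0}.
\end{equation}
In particular $\sqrt{\Delta_p}\le Cr_p$. If $p$ is long and $D=D(p,p+N)$, then \eqref{long} and Lemma \ref{conf} give $\sqrt{\Delta_p}\le C(\sqrt D+(\Delta_pD)^{1/4})$. This implies $D\ge c\Delta_p$. Therefore, with $c\in(0,1)$,
\begin{equation}\label{slow}
\Delta_{k+2N}\le(1-c)\Delta_k\qquad\mbox{for all }k.
\end{equation}

Call step $p$ \emph{stalled} if $\lambda_p^2<\sigma_0\Delta_p/8$. We show that the whole run contains at most $CT$ stalled steps. At such a step \eqref{sc} gives
\[
0<\Delta_p/2\le\|\mu^p_-\|\,\|s_{\A^p}\|.
\]
At $x_\epsilon$ we have $\lambda=0$ and $\mu=\pi\ge0$. So \eqref{K} gives $\|\mu^p_-\|\le K(\lambda_p+\|e^p\|)\le C\sqrt{\Delta_p}$. It follows that $c\sqrt{\Delta_p}\le\|s_{\A^p}\|\le C\sqrt{\Delta_p}$. Taking the largest component of $s_{\A^p}$, we get
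\[
\Delta_p\in[c\,s_j^2,\,C s_j^2]\qquad\mbox{for some $j$ with }s_j>0 .
\]
These are at most $m$ intervals, which do not depend on $p$ and whose endpoints have a fixed ratio. By \eqref{slow}, the sequence $\Delta_p$ spends at most $CN$ steps in each. This proves the claim.

Finally, cut the run into blocks of $m+1$ steps. If the block starting at $k$ has no stalled step, Theorem \ref{desc} gives $\Delta_k\ge(1+c_1\tau_0\sigma_0/8)\Delta_{k+m+1}$, that is, $\Delta_{k+m+1}\le\rho^{m+1}\Delta_k$. At most $CT$ blocks contain a stalled step, and $\Delta$ does not increase in them. This proves (c).
\end{proof}

\begin{rem}\label{res}
A small residual gives an approximate KKT pair. By \eqref{eq}, the vector $\hat\mu=\max(0,\mu^k)$ satisfies $\|F'(x^k)+G^t\hat\mu\|\le r_k$ and vanishes on $\I^k$. As with any exact penalty, feasibility requires $\beta$ to dominate the multipliers. If $\mu_j^k\le(1-\kappa)\beta$, then $y_j^k\le\max(\epsilon,r_k^2/(\kappa^2\beta))$, because $h_jv_j^2=y_j(\beta-\mu_j)^2/\beta$ whenever $y_j>\epsilon$.
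\end{rem}

\begin{cor}\label{finite}
Assume {\rm(A4)} with $\sigma>0$. There is $C$, depending on the problem data, $x^0$, $c_1$ and $c_2$, such that for all small $\epsilon$ and all $k\ge C\log(1/\epsilon)$,
\[
\|x^k-\bar x\|\le C\epsilon .
\]
If in addition $F$ is quadratic and $\alpha P=F''$, then $x^k=x_\epsilon$ for these $k$.
\end{cor}
\begin{proof}
For every fixed $\nu$, Theorem \ref{main}(c) and Lemma \ref{gap} give $\|x^k-x_\epsilon\|<\epsilon^\nu$ after $O(\log(1/\epsilon))$ steps. With Lemma \ref{cons} this proves the first claim.

Now let $F''=\alpha P=I$, and denote the rows of $G$ by $G_j$. By \eqref{margin}, $x_\epsilon$ solves one of the $2^m$ nonsingular linear systems
\[
F'(x)+\gamma\sum_{j\in S}G_j^t(G_jx-g_j)=0,\qquad S\subset\{1,\dots,m\}.
\]
Their solutions are rational functions of $\epsilon$. Hence there is $\nu\ge2$ such that, for small $\epsilon$, each nonzero component of $Gx_\epsilon-g$ has modulus at least $\epsilon^\nu$. We may also assume $\epsilon^\nu\le\kappa\epsilon$.

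If $\|x^k-x_\epsilon\|<\epsilon^\nu$, it follows that $\pi(y_j)=h_j^ky_j$ for all $j$ along the segment from $x^k$ to $x_\epsilon$. On this segment $J_\epsilon'$ is therefore affine, with the matrix of \eqref{dir}. Thus $x^k+d^k=x_\epsilon$. The unit step lowers $J_\epsilon$ by $\lambda_k^2/2$, so it is accepted.
\end{proof}

The choice $\alpha P=F''$ is the one made for the obstacle problem in \cite[Section 4.1]{IT}.

\section{Semi-smooth method}
Consider the quadratic (Moreau--Yosida) penalty functional
\[
Q_\gamma(x)=F(x)+\frac\gamma2\|\max(0,Gx-g)\|^2
\]
and the direction
\begin{equation}\label{ssn}
\Big(\alpha P+\gamma\sum_{j\in\A^k}G_j^tG_j\Big)d^k=-Q_\gamma'(x^k).
\end{equation}
For quadratic $F$ and $\alpha P=F''$ this is the semi-smooth Newton step. It is also the regularized primal-dual active set step discussed in \cite[Section 3]{IT}. We keep the normalization of Section 2, and choose $t_k$ by Step 2 of Algorithm LS applied to $Q_\gamma$, with $\lambda_k^2=-(Q_\gamma'(x^k),d^k)$.

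\begin{theorem}
Let $F$ satisfy {\rm(A1)} and be strongly convex with modulus $\sigma$. Let $G$ be onto, with smallest singular value $\varsigma$. There are $\rho\in(0,1)$ and $C$, depending only on $m,L,\sigma,\varsigma,c_1,c_2$, such that for all $\gamma>0$, $g$, $x^0$ and $k$,
\[
Q_\gamma(x^k)-\min Q_\gamma\le\rho^{\,k-C(1+\log(1+\gamma))}\,\big(Q_\gamma(x^0)-\min Q_\gamma\big).
\]
\end{theorem}
\begin{proof}
Fix a run. The segments $[x^k,x^k+d^k]$ and the minimizer of $Q_\gamma$ lie in a bounded set. Choose $\epsilon$ so large that $\|Gx-g\|\le\epsilon/2$ on this set, and put $\beta=\gamma\epsilon$. Near this set $J_\epsilon-Q_\gamma$ is constant, and \eqref{ssn} coincides with \eqref{dir}. So the run is a run of Algorithm LS, and the two functionals have the same minimizer $x_\epsilon$.

Condition \eqref{margin} holds with $\kappa=\frac12$. At the iterates and at $x_\epsilon$ we have $\|\mu\|\le\gamma\|y+v\|\le\beta$. Together with \eqref{eq}, this shows that \eqref{K} holds at these points with $K=L/\varsigma$. Apart from (A1) and strong convexity, the proof of Theorem \ref{main}(c) used its hypotheses, including the restriction on $\epsilon$, only through \eqref{margin} and \eqref{K} at these points. It therefore applies.
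\end{proof}

\section{Examples}
\subsection{Example 1: Cycling of the unit step iteration}
Cycles of the primal-dual active set method are known \cite{BG,CHR}, and we take the use of a circulant matrix from \cite{BG}. The point here is that the cycle persists for all $\alpha$ from $1$ up to order $\beta/\epsilon$. This order is the largest possible: $J_\epsilon'$ has Lipschitz constant $O(\beta/\epsilon)$, so \eqref{W1} always holds with $t_k=1$ once $\alpha$ is a large multiple of $\beta/\epsilon$.

In this example we do not normalize $\alpha P$. Let $n=m=5$, $G=I$, $g=0$, and, with indices modulo 5,
\[
(Px)_j=3x_{j-1}+5x_j+3x_{j+1},\qquad F(x)=\frac1{20}(Px,x)-\sum_jx_j .
\]
The smallest eigenvalue of $P$ is $(7-3\sqrt5)/2>0$. The solution is $\bar x=0$, with the strictly complementary multiplier $\bar\mu={\bf 1}=(1,\dots,1)$. Condition \eqref{R} holds for every $\alpha\ge1$.

\begin{theorem}
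There is $\beta_0>1$ with the following property. If $\beta\ge\beta_0$ and $1\le\alpha\le\beta/(\beta_0\epsilon)$, then for this problem the iteration $x^{k+1}=x^k+d^k$ fails to converge for all $x^0$ in a nonempty open set.
\end{theorem}
\begin{proof}
For $0<\varrho<0.4$ let
\[
U_i=\{z:\ 0.4<z_i<0.6,\ \ -\varrho<z_{i+1}<0,\ \ 0<z_j<\varrho\mbox{ for }j\ne i,i+1\}.
\]
Suppose $z=\alpha x^k\in U_i$, so that $\I^k=\{i+1\}$. Put $\theta=1-1/(10\alpha)\in[0.9,1]$ and $q_j=\max(\alpha\epsilon,z_j)/\beta>0$. Then $z'=\alpha x^{k+1}$ is determined by the linear system
\[
Pz'+\mu={\bf 1}+\theta Pz,\qquad \mu_{i+1}=0,\qquad z_j'=q_j\mu_j\quad(j\ne i+1).
\]
Consider this system in the limit case where $q=0$, $z_i=a\in[0.4,0.6]$, and the other components of $z$ vanish. It is nonsingular. With $b=\theta a\in[0.36,0.6]$, its solution has
\[
z_{i+1}'=\frac{1+3b}5\in[0.416,0.56],\qquad \mu_{i+2}=\frac{2-9b}5\in[-0.68,-0.248],
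\]
and the components $\mu_{i+3}=1$, $\mu_{i+4}=1+3b$ and $\mu_i=(2+16b)/5$ lie in $[1,2.8]$.

By continuity and compactness, we can fix $\varrho$ so small that for all $\theta\in[0.9,1]$, $z\in U_i$ and $0<q_j\le\varrho$ we still have
\[
0.4<z'_{i+1}<0.6,\qquad -3<\mu_{i+2}<0,\qquad 0<\mu_i,\mu_{i+3},\mu_{i+4}<3 .
\]
Take $\beta_0=3/\varrho$. The hypotheses then give $q_j\le\varrho/3$, and hence $z'\in U_{i+1}$. So the points $\alpha x^k$ visit the five sets $U_i$ cyclically. These sets have disjoint closures.
\end{proof}

Thus the hypothesis on the sets $\I^k$ in \cite[Theorem 2]{IT} cannot simply be deleted, even for strongly convex quadratic $F$ and large $\alpha$ and $\beta$.

\subsection{Example 2: The logarithmic delay}
Let $n=3$, with the single constraint $x_3\le0$. Take $\alpha P=I$, $\beta=2$ and
\[
F(x)=\tfrac14x_1^2+\tfrac74x_2^2+\tfrac12(x_3+1)^2,\qquad x^0=(7,1,y^0),\quad 0<y^0\le1 .
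\]
Here $x_\epsilon=\bar x=(0,0,-1)$ and $\bar\mu=0$. We claim that if $y^0$ is small in terms of $c_1$ and $c_2$, then bisection returns $t_k=\frac12$ as long as $y^k=x_3^k\ge\epsilon$.

For $y\ge\epsilon$ we have $d_3=-y(y+3)/(y+2)$, so a half step maps $y$ into $[y/4,y/2]$. After $k$ half steps, $(x_1^k,x_2^k)=(\frac34)^k(7,(-1)^k)$. With $\Lambda_k=\frac{49}2(\frac9{16})^k$ we obtain, for $0\le t\le1$,
\[
\Big|\frac{d}{dt}J_\epsilon(x^k+td^k)-(2t-1)\Lambda_k\Big|\le6y^k\le6y^0\Lambda_k .
\]
For small $y^0$ it follows that $t=1$ violates \eqref{W1}, while $t=\frac12$ satisfies \eqref{W1} and \eqref{W2}. This proves the claim by induction.

Consequently $x_3^k>0$, and so $\Delta_k\ge\frac12$, for all $k\le\log_4(y^0/\epsilon)$. Since $\Delta_0$ is bounded as $\epsilon\to0$, the delay $CT$ in Theorem \ref{main}(c) cannot be replaced by $o(T)$ for any fixed $\rho<1$.

\subsection{Example 3: The threshold for $\beta$}
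Let $n=1$, $F(x)=\frac12x^2-x$, $\alpha P=1$ and $x^0=1$, with the constraint $x\le0$. Then $\bar x=0$ and $\bar\mu=1$. As long as $x^k\ge\epsilon$, the unit step is accepted and
\[
x^{k+1}=\frac{x^k}{x^k+\beta}.
\]
For $\beta>1$ this gives $x^k\ge(1+\beta)^{-k}$, so the number of steps in Corollary \ref{finite} has the right order. For $\beta=1=\bar\mu$ it gives $x^k=1/(k+1)$, and an accuracy of order $\epsilon$ takes a number of steps of order $1/\epsilon$. Hence the strict inequality $\beta>\|\bar\mu\|_\infty$ is needed in Theorem \ref{main}(c).

\end{document}
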